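# A Common-Ray Estimate for the Fréchet Subdifferential of a Supremum in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**MSC** 49J52, 49J53

**Abstract.** Let $f$ be the supremum of an arbitrary family of lower semicontinuous functions on an Asplund space. We prove that each Fréchet subgradient of $f$ at $\hat x$ is approximated, in the weak\* topology, by convex combinations of subgradients of these functions taken arbitrarily close to one short segment issuing from $\hat x$. For the continuous members of the family, the corresponding points of the graphs are arbitrarily close to one short segment issuing from $(\hat x,f(\hat x))$. The linearization errors are small on average, so the estimate is exact for convex families. As a consequence, Khlopin's theorem, known for Fréchet smooth spaces, holds in a Banach space if and only if the space is Asplund. With Clarke subgradients of the members of the family, the new estimate holds in every Banach space. An example with quadratic functions on the plane shows that the segment cannot be replaced by a single point if the other conclusions are kept.

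**Keywords:** supremum function, Fréchet subdifferential, Asplund space, mean value inequality, variational inequality

## Introduction

Let $f_\gamma:\mathbb X\to\mathbb R\cup\{+\infty\}$ $(\gamma\in\Gamma)$ be lower semicontinuous functions on a real Banach space $\mathbb X$, and let
$$f(x)=\sup_{\gamma\in\Gamma}f_\gamma(x).$$
The problem is to describe the subgradients of $f$ at a point $\hat x$ through those of the $f_\gamma$, with no assumption on $\Gamma$. For convex families exact formulas are available; see [4] and the recent work [2]. For nonconvex families, upper estimates were obtained by Ledyaev and Treiman [11], Mordukhovich and Nghia [13], Pérez-Aros [14], and Khlopin [9].

Our starting point is [9, Theorem 1]. In a Fréchet smooth space, it approximates a Fréchet subgradient $\xi$ of $f$ by a convex combination of subgradients $\zeta_i$ of $f_{\gamma_i}$ at points $x_i$ near $\hat x$. It also bounds $\langle\zeta_i-\xi,x_i-\hat x\rangle$ from below and, for continuous $f_{\gamma_i}$, makes $f_{\gamma_i}(x_i)$ close to $f(\hat x)$. The points $x_i$ are not related to one another. A second, nonconvex estimate in the same theorem clusters them around one point, but loses the lower bound. The extension to Asplund spaces is left open in [9, Remark 7].

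We obtain this extension from a stronger result. The points $x_i$ can be placed, with any accuracy, on one ray from $\hat x$. At the same time the lower bound holds in a sharper form, and the weighted sum of the numbers $|\langle\zeta_i,x_i-\hat x\rangle|$ is small. Continuity is relaxed to the absence of upward jumps along rays, and $\xi$ need only be a subgradient along each ray.

As in [9; 11], we apply a mean value inequality in every direction. In [9] the subgradients obtained from all directions are then mixed in one convex hull. Here a fixed point argument, of the kind used in equilibrium theory [5], selects one direction that suffices by itself.

Section 1 collects the tools. Section 2 states the theorem and compares it with earlier work, and Section 3 contains the proofs.

## 1. Basic Definitions and Preliminaries

We write $B$ for the closed unit ball of $\mathbb X$, and $\operatorname{co}$, $\operatorname{cl}^{w^*}$, $\operatorname{epi}$ for the convex hull, the weak\* closure, and the epigraph. For a finite-dimensional subspace $L\subset\mathbb X$ put $\|\zeta\|_L=\max_{w\in L\cap B}\langle\zeta,w\rangle$. The sets $\{\zeta\mid\|\zeta\|_L<\varepsilon\}$ form a base of weak\* neighborhoods of the origin in $\mathbb X^*$.

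A Banach space is *Asplund* if all its separable subspaces have separable duals. Fréchet smooth spaces are Asplund, and the dual ball of an Asplund space is weak\* sequentially compact [12].

Lower semicontinuous functions take values in $\mathbb R\cup\{+\infty\}$. If $g(x)$ is finite, the *Fréchet* and *radial* subdifferentials are
$$\hat\partial g(x)=\Big\{\zeta\in\mathbb X^*\ \Big|\ \liminf_{h\to0}\frac{g(x+h)-g(x)-\langle\zeta,h\rangle}{\|h\|}\ge0\Big\},$$
$$\partial_{\rm rad}g(x)=\Big\{\zeta\in\mathbb X^*\ \Big|\ \langle\zeta,v\rangle\le\limsup_{t\downarrow0}\frac{g(x+tv)-g(x)}{t}\ \text{ for all }v\in\mathbb X\Big\}.$$
Clearly $\hat\partial g(x)\subset\partial_{\rm rad}g(x)$. For convex $g$ both sets equal the subdifferential of convex analysis, denoted by $\partial_cg(x)$.

Let $\partial$ assign a set $\partial g(x)\subset\mathbb X^*$ to every lower semicontinuous $g$ and every $x$, with $\partial g(x)=\varnothing$ if $g(x)=+\infty$. We call $\partial$ *admissible* if it obeys the following standard fuzzy Fermat rule.

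**(A)** Let $g$ be lower semicontinuous and finite at $z$, let $h:\mathbb X\to\mathbb R$ be convex and Lipschitz, and let $z$ be a local minimizer of $g+h$. Then for each $\delta>0$ there are $x,u\in z+\delta B$, $\zeta\in\partial g(x)$, and $\omega\in\partial_ch(u)$ with $|g(x)-g(z)|<\delta$ and $\|\zeta+\omega\|<\delta$.

Besides Ekeland's principle, we use two known results. For the first, see [6], [12, Theorem 2.33 and Proposition 2.18], and [3, Section 2.9].

**Proposition 1.** *The Fréchet subdifferential is admissible on every Asplund space, and the Clarke subdifferential is admissible on every Banach space. A Banach space that is not Asplund has an equivalent norm $N$ such that*
$$\limsup_{h\to0}\frac{N(x+h)+N(x-h)-2N(x)}{\|h\|}>0\quad\text{for all }x. \tag{1.1}$$

The second is a consequence of Brouwer's theorem due to Hartman and Stampacchia [7].

**Proposition 2.** *Let $Q$ be a nonempty compact convex subset of a finite-dimensional space $L$, and let $F:Q\to L^*$ be continuous. Then some $v\in Q$ satisfies $\langle F(v),w-v\rangle\ge0$ for all $w\in Q$.*

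## 2. The main result

Fix a nonempty family of lower semicontinuous functions $f_\gamma$ $(\gamma\in\Gamma)$ on $\mathbb X$, its supremum $f$, and a point $\hat x$ at which $f$ is finite. For a nonempty finite set $\mathcal T\subset\Gamma$ put $f_{\mathcal T}=\max_{\gamma\in\mathcal T}f_\gamma$.

We say that a lower semicontinuous function $g$ *has no jumps* if
$$\liminf_{s\downarrow t}g(\hat x+sv)\le g(\hat x+tv)\quad\text{for all }v\in\mathbb X,\ t\ge0.$$
This is radial accessibility in the sense of Lassonde [10], required only in the directions leading away from $\hat x$. Continuous functions have no jumps. Adapting the notation of [9], put $|a|_\gamma=|a|$ if $f_\gamma$ has no jumps, and $|a|_\gamma=a$ otherwise.

**Theorem 1.** *Let $\partial$ be admissible on $\mathbb X$; for instance, let $\mathbb X$ be Asplund and $\partial=\hat\partial$. Let $\xi\in\partial_{\rm rad}f(\hat x)$, let $L\subset\mathbb X$ be a finite-dimensional subspace, and let $\varepsilon>0$.*

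*Then there exist $(v,r)\in L\times\mathbb R$ with $\|v\|+|r|<\varepsilon$, a natural number $K\le\dim L+1$, and pairs $(t_i,\gamma_i)\in[0,1]\times\Gamma$, $i=1,\dots,K$, with the following property. For every $\delta>0$ there are $\alpha_i\in(0,1]$, $x_i\in\mathbb X$, and $\zeta_i\in\partial f_{\gamma_i}(x_i)$ such that*
$$\sum_{i=1}^K\alpha_i=1,\qquad\Big\|\xi-\sum_{i=1}^K\alpha_i\zeta_i\Big\|_L<\varepsilon, \tag{2.1}$$
$$\|x_i-\hat x-t_iv\|<\delta\quad\text{for all }i, \tag{2.2}$$
$$|f_{\gamma_i}(x_i)-f(\hat x)-t_ir|_{\gamma_i}<\delta\quad\text{for all }i, \tag{2.3}$$
$$\sum_{i=1}^K\alpha_i\,|f_{\gamma_i}(x_i)-f(\hat x)-t_ir|<\delta, \tag{2.4}$$
$$\langle\zeta_i,x_i-\hat x\rangle>t_ir-\delta\quad\text{for all }i, \tag{2.5}$$
$$\sum_{i=1}^K\alpha_i\,|\langle\zeta_i,x_i-\hat x\rangle|<\varepsilon. \tag{2.6}$$

*Furthermore,*
$$\hat\partial f(\hat x)\subset\bigcap_{\varkappa>0}\operatorname{cl}^{w^*}C_\varkappa, \tag{2.7}$$
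*where*
$$C_\varkappa=\bigcup_{\substack{\mathcal T\subset\Gamma\text{ finite},\ x'\in\hat x+\varkappa B,\\ |f_{\mathcal T}(x')-f(\hat x)|<\varkappa,\ f_{\mathcal T}(\hat x)>f(\hat x)-\varkappa}}\big\{\zeta\in\partial f_{\mathcal T}(x')\ \big|\ |\langle\zeta,x'-\hat x\rangle|<\varkappa\big\}.$$

The pair $(v,r)$, the numbers $t_i$, and the indices $\gamma_i$ do not depend on $\delta$. As in [9], the indices may repeat.

The first corollary answers the question of [9, Remark 7]. Its assertions (a) and (b) are the two estimates of [9, Theorem 1].

**Corollary 1.** *Let $\mathbb X$ be Asplund and $\xi\in\hat\partial f(\hat x)$.*

*(a) For every weak\* neighborhood $U$ of the origin and every $\varepsilon>0$, one has $\xi\in\sum_i\alpha_i\zeta_i+U$ for a finite convex combination of subgradients $\zeta_i\in\hat\partial f_{\gamma_i}(x_i)$ with*
$$x_i\in\hat x+\varepsilon B,\qquad\langle\zeta_i-\xi,x_i-\hat x\rangle>-\varepsilon^2.$$
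*Here $|f_{\gamma_i}(x_i)-f(\hat x)|<\varepsilon$ if $f_{\gamma_i}$ is continuous, and $f_{\gamma_i}(x_i)<f_{\gamma_i}(\hat x)+\varepsilon$ otherwise. For finite $\Gamma$ one can also have $|f_{\gamma_i}(x_i)-f_{\gamma_i}(\hat x)|<\varepsilon$ for all $i$.*

*(b) One has*
$$\xi\in\bigcap_{\varkappa>0}\operatorname{cl}^{w^*}\bigcup_{(\mathcal T,x')}\ \bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}\operatorname{co}\bigcup_{\substack{\gamma\in\mathcal T,\ x\in x'+\varepsilon B,\\|f_\gamma(x)-f_\gamma(x')|<\varepsilon}}\hat\partial f_\gamma(x).$$
*The outer union is over finite $\mathcal T\subset\Gamma$ and $x'\in\hat x+\varkappa B$ such that $|f_{\mathcal T}(x')-f(\hat x)|<\varkappa$ and $f_\gamma(x')=f_{\mathcal T}(x')$ for all continuous $f_\gamma$ with $\gamma\in\mathcal T$.*

*If $\mathbb X$ is not Asplund, then (a) and (b) both fail for some sequence of uniformly Lipschitz functions.*

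To state the second corollary, let $A_\varepsilon$ be the set of all finite convex combinations $\sum_i\alpha_i\zeta_i$, where $\zeta_i\in\partial f_{\gamma_i}(x_i)$ and
$$\|x_i-\hat x\|<\varepsilon,\qquad|f_{\gamma_i}(x_i)-f(\hat x)|_{\gamma_i}<\varepsilon,\qquad\langle\zeta_i,x_i-\hat x\rangle>-\varepsilon,$$
$$\sum_i\alpha_i\big(|f_{\gamma_i}(x_i)-f(\hat x)|+|\langle\zeta_i,x_i-\hat x\rangle|\big)<\varepsilon.$$

**Corollary 2.** *Let $\partial$ be admissible. Then $\partial_{\rm rad}f(\hat x)\subset\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}A_\varepsilon$, and for reflexive $\mathbb X$ this closure may be taken in norm. If all $f_\gamma$ are convex and $\partial$ agrees with $\partial_c$ on convex functions, then*
$$\partial_cf(\hat x)=\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}A_\varepsilon=\bigcap_{\varkappa>0}\operatorname{cl}^{w^*}C_\varkappa. \tag{2.8}$$

The proofs are given in Section 3. In the following remarks $\mathbb X$ is Asplund and $\partial=\hat\partial$. In the examples $\hat x=0$, and $L=\mathbb X$ when $\mathbb X$ is finite-dimensional.

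**Remark 1.** Suppose that each $f_\gamma$ is locally Lipschitz; no uniformity in $\gamma$ is needed. Since $v$, $t_i$, $\gamma_i$ are fixed, the $\zeta_i$ stay bounded as $\delta\to0$. Passing to subsequential limits and dropping zero weights, we obtain (2.1) and (2.6) with nonstrict inequalities, together with
$$(x_i,f_{\gamma_i}(x_i))=(\hat x,f(\hat x))+t_i(v,r),\qquad f_{\gamma_i}(x_i)+\langle\zeta_i,\hat x-x_i\rangle\le f(\hat x). \tag{2.9}$$
Now $\zeta_i$ is a limiting subgradient of $f_{\gamma_i}$ at $x_i$, that is, a weak\* limit of a sequence of Fréchet subgradients at points tending to $x_i$. For $C^1$ functions, $\zeta_i=f'_{\gamma_i}(x_i)$. Thus the points of the graphs lie exactly on one ray, and none of the linearizations passes above $(\hat x,f(\hat x))$.

**Remark 2.** The common ray makes the estimate nonconvex. Let $H$ be a smooth diffeomorphism of $\mathbb R^2$ with $H(x)=-x$ near the origin and $H(x)=x$ outside a ball; a rotation through an angle depending on $\|x\|$ will do. Take a linear functional $\ell\ne0$ and put $\varphi=\ell\circ H-c$. For a large constant $c$ we have $\varphi<\ell$ and $\langle\varphi'(x),x\rangle>\varphi(x)$ everywhere. The functions $f_n(x)=\varphi(nx)/n$, $n\in\mathbb N$, have supremum $\ell$.

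In (2.9) we have $t_i>0$, because $\varphi(0)<0$. The function $s\mapsto\varphi(sv)/s$ is strictly increasing for $s>0$, so all the numbers $\gamma_it_i$ coincide. Hence all the $\zeta_i$ coincide. Conversely, each $\varphi'(y)$ is obtained with $K=1$, $t_1=1$, $\gamma_1=n$, and $(v,r)=(y,\varphi(y))/n$ for large $n$. The first assertion of Theorem 1 therefore describes exactly the compact set $\varphi'(\mathbb R^2)$. This set contains $\ell$ and $-\ell$, but not $0$.

**Remark 3.** One cannot require the points $\hat x+t_iv$ to coincide. On the Euclidean plane consider
$$f_0(a,b)=-b,\qquad f_n(a,b)=n^3(a-b^2)+|n|b-1\quad(n\in\mathbb Z,\ |n|\ge40).$$
Then $f\ge0=f(0)$, so $0\in\hat\partial f(0)$. Suppose that a point $x=(a,b)$ and positive weights $\alpha_n$ with sum $1$, indexed by a finite set $I$, satisfy
$$\|x\|<\tfrac12,\qquad|f_n(x)|<\tfrac12\ \ (n\in I),\qquad\Big\|\sum_{n\in I}\alpha_nf_n'(x)\Big\|<\tfrac14.$$
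Put $M=\sum\alpha_nn^3$ and $S=\sum\alpha_n|n|$, and let $\alpha_0=0$ if $0\notin I$. The combination of gradients equals $(M,-2bM+S-\alpha_0)$. Thus $|M|<1/4$ and $|S-\alpha_0|<1/2$. Since $S\ge1-\alpha_0$, we get $S>1/4>|M|$. Hence $I$ contains indices of both signs.

For $n,-m\in I$ with $n,m>0$, the inequalities $f_n(x),f_{-m}(x)>-1/2$ give
$$b(n^{-2}+m^{-2})>\tfrac12(n^{-3}+m^{-3}),$$
so $b\min\{n,m\}>1/4$. Therefore $|n|b>1/4$ for every nonzero $n\in I$. For these $n$,
$$\langle f_n'(x),x\rangle=f_n(x)+1-n^3b^2.$$
This is less than $3/2-n/16\le-n/40\le-1$ if $n>0$, and greater than $|n|/16$ if $n<0$. In particular, $\sum\alpha_n|\langle f_n'(x),x\rangle|>S/40>1/160$. By the passage to the limit in Remark 1, for small $\varepsilon$ a common point in (2.1)–(2.3) is incompatible with each of (2.5) and (2.6).

**Remark 4.** Some condition is needed for the absolute value in (2.3), as was observed in [9, Remark 5]. For example, on $\mathbb R$ let $f_1=0$, and let $f_2$ equal $-1$ for $x\le0$ and $1$ for $x>0$. Then $1\in\hat\partial f(0)$, while the only nonzero subgradients of $f_1,f_2$ are those of $f_2$ at $0$, where $f_2=f-1$. The averaged inequality (2.4) requires only lower semicontinuity.

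The closest earlier results are the following.

- For lower semicontinuous functions on a reflexive space, [11] gives a convex estimate with an upper bound on $f_{\gamma_i}(x_i)$.
- For uniformly Lipschitz families on an Asplund space, [13, Theorem 3.1] gives estimates through almost active functions.
- For lower semicontinuous functions on an Asplund space, [14, Proposition 3.7 and Theorem 3.8] reduce the problem to finite maxima and then cluster the points around one point, with one subgradient for each index. Inclusion (2.7) is this reduction with the additional restriction $|\langle\zeta,x'-\hat x\rangle|<\varkappa$. The finite maximum rule of [14] can be applied after it without change.
- For Fréchet smooth spaces, [9, Theorem 1] gives assertions (a) and (b) of Corollary 1.

None of these statements contains the common ray or (2.6). Conditions on $\langle\zeta_i,x_i-\hat x\rangle$ are familiar in convex calculus [4; 15], and (2.8) is included to show that Theorem 1 loses nothing in the convex case. The last two remarks show that the gain over the listed results is strict.

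**Remark 5.** On $\mathbb R$ let $f_n(x)=2x$ for $x\le0$ and $f_n(x)=x+n^{-1}\sin nx$ for $x>0$, $n\in\mathbb N$. These functions are $C^1$ and uniformly Lipschitz. We have $f_n(0)=0$, $f_n(\pi/n)=\pi/n$, and $f_n'(\pi/n)=0$. Hence all the listed estimates admit $\xi=0$, although $0\notin\hat\partial f(0)$.

Theorem 1 excludes it. Indeed, in (2.9) we have $\zeta_i=2$ if $x_i\le0$, and $\zeta_i\ge f_{\gamma_i}(x_i)/x_i\ge1-1/\pi$ if $x_i>0$.

**Remark 6.** The estimates of [9] and [14, Theorem 3.8] can be strict even for affine families. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put
$$f_0(x)=\langle e_0,x\rangle,\qquad f_n(x)=\sqrt n\,\langle e_n,x\rangle-1\quad(n\ge1).$$
Then $f(-te_0)=-t$ for $t\in[0,1]$, so $0\notin\hat\partial f(0)$. Both $f_0$ and $f_n$ vanish at $e_n/\sqrt n$. Also, $0$ is a weak cluster point of $(\sqrt n\,e_n)$; this classical fact follows from the divergence of $\sum1/n$. Thus the estimates just mentioned admit $\xi=0$, whereas (2.8) is exact.

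## 3. The proof of Theorem 1 and its corollaries

**Step 1. A compact convex set touching an epigraph.** Let $g$ be lower semicontinuous and finite at $z$. Let $D\subset\mathbb X\times\mathbb R$ be compact and convex, with $D\cap\operatorname{epi}g=\{(z,g(z))\}$. We claim that there are $x_n\in\mathbb X$, $\zeta_n\in\partial g(x_n)$, $(y_n,b_n)\in D$, and numbers $\theta_n\to0$ such that
$$(y_n,b_n)\to(z,g(z)),\qquad g(x_n)\to g(z),\qquad(1+\|\zeta_n\|)\|x_n-y_n\|\to0, \tag{3.1}$$
$$\langle\zeta_n,y-y_n\rangle\ge b-b_n-\theta_n\quad\text{for all }(y,b)\in D. \tag{3.2}$$
The argument is the penalization customary in approximate mean value theorems and fuzzy sum rules [1; 16].

Choose $\rho>0$ such that $g$ is bounded below on $z+\rho B$. First consider any sequences $x_n\in z+\rho B$ and $(y_n,b_n)\in D$ with
$$\limsup_{n\to\infty}\big(g(x_n)+n\|x_n-y_n\|-b_n\big)\le0. \tag{3.3}$$
Then $x_n-y_n\to0$. By lower semicontinuity, every cluster point $(y,b)$ of $(y_n,b_n)$ satisfies $g(y)\le b$, and so equals $(z,g(z))$. Since $D$ is compact, the whole sequence converges to this point. Hence $x_n\to z$ and $\liminf(g(x_n)-b_n)\ge0$. Using (3.3) again, we obtain
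$$x_n\to z,\quad(y_n,b_n)\to(z,g(z)),\quad g(x_n)\to g(z),\quad n\|x_n-y_n\|\to0. \tag{3.4}$$

Now define
$$h_n(x)=\min_{(y,b)\in D}\big(n\|x-y\|-b\big).$$
This function is convex, $n$-Lipschitz, and bounded below, and $(g+h_n)(z)\le0$. Ekeland's principle gives a point $z_n\in z+\rho B$ with $(g+h_n)(z_n)\le0$ that minimizes $g+h_n+n^{-1}\|\cdot-z_n\|$ on $z+\rho B$. The points $z_n$, with pairs attaining the minimum in $h_n(z_n)$, satisfy (3.3). Thus $z_n\to z$, and for large $n$ the point $z_n$ is a local minimizer on $\mathbb X$.

Apply (A) with $\delta=n^{-2}$, and then the sum rule for continuous convex functions. We get $x_n,u_n\in z_n+n^{-2}B$, $\zeta_n\in\partial g(x_n)$, and $\omega_n\in\partial_ch_n(u_n)$ with
$$|g(x_n)-g(z_n)|<n^{-2},\qquad\|\zeta_n+\omega_n\|\le2/n.$$
Let $(y_n,b_n)$ attain the minimum in $h_n(u_n)$. Then
$$g(x_n)+n\|x_n-y_n\|-b_n\le g(x_n)+h_n(u_n)+\frac2n\le(g+h_n)(z_n)+\frac4n\le\frac4n.$$
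So (3.4) holds. Since $\|\zeta_n\|\le n+2$, this proves (3.1).

For $(y,b)\in D$ we have
$$h_n(u_n+y-y_n)\le n\|u_n-y_n\|-b=h_n(u_n)+b_n-b.$$
Therefore $\langle\omega_n,y-y_n\rangle\le b_n-b$. This gives (3.2) with $\theta_n=\frac2n\max_{(y,b)\in D}\|y-y_n\|$.

**Step 2. A graph crossing a ray.** We next prove a refinement of the two-sided mean value inequality of [8]. Let $g$ be lower semicontinuous, and let $v\in\mathbb X$, $c,r\in\mathbb R$, and $\tau\in(0,1]$ satisfy
$$g(\hat x)\le c,\qquad g(\hat x+\tau v)>c+\tau r.$$
We claim that for every $\delta>0$ there are $t\in[0,1]$, $x\in\mathbb X$, and $\zeta\in\partial g(x)$ such that, with $p=\langle\zeta,v\rangle-r$ and $d=g(x)-c-tr$,
$$(1+\|\zeta\|)\|x-\hat x-tv\|<\delta,\qquad p>0,\qquad-\delta(1+p)<d<\delta. \tag{3.5}$$
If $g$ has no jumps, we can also have $|d|<\delta$.

Choose $r'\in(r,r+\delta)$ with $g(\hat x+\tau v)>c+\tau r'$. The set
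$$\{t\in[0,\tau]\mid g(\hat x+tv)\le c+tr'\}$$
is closed and contains $0$. Its largest element $t_0$ is less than $\tau$. Put $z=\hat x+t_0v$ and $a=c+t_0r'-g(z)\ge0$. By the maximality of $t_0$,
$$g(z+sv)>g(z)+a+sr'\quad\text{for }0<s\le\tau-t_0. \tag{3.6}$$
In particular, $a=0$ if $g$ has no jumps.

Let $m=r'+a/\delta$ and $\sigma=\min\{\delta,\tau-t_0\}$. By (3.6), $g(z+sv)>g(z)+sm$ for $0<s\le\sigma$. Hence $(v,m)\ne(0,0)$, and Step 1 applies to the segment
$$D=\{(z+sv,\ g(z)+sm)\mid0\le s\le\sigma\}.$$
Write $(y_n,b_n)=(z+s_nv,\,g(z)+s_nm)$. Then $s_n\to0$. Inequality (3.2) at the endpoint $s=\sigma$ reads $(\sigma-s_n)(\langle\zeta_n,v\rangle-m)\ge-\theta_n$, so $\liminf\langle\zeta_n,v\rangle\ge m$.

Take $(t,x,\zeta)=(t_0+s_n,x_n,\zeta_n)$, and let $p_n,d_n$ be the corresponding numbers. For large $n$, the first inequality of (3.5) follows from (3.1), and $p_n>a/\delta\ge0$ because $m-r>a/\delta$. Moreover,
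$$d_n\to t_0(r'-r)-a\in[-a,\delta-a).$$
Thus $-\delta-a<d_n<\delta$ for large $n$. Since $a<\delta p_n$, this proves (3.5). If $a=0$, it also gives $|d_n|<\delta$.

**Step 3. The choice of a direction.** Let $\xi$, $L$, $\varepsilon$ be as in the theorem. Choose $\rho>0$ with $\rho(1+\|\xi\|+2\varepsilon)<\varepsilon$, and put
$$Q=L\cap\rho B,\qquad\eta=\varepsilon\rho,\qquad r(v)=\langle\xi,v\rangle-\eta.$$
For all $v\in Q$,
$$\|v\|+|r(v)|+\eta\le\rho(1+\|\xi\|+2\varepsilon)<\varepsilon. \tag{3.7}$$

Since $\xi\in\partial_{\rm rad}f(\hat x)$, for each $v\in Q$, including $v=0$, there are $\tau\in(0,1]$ and $\gamma\in\Gamma$ with
$$f_\gamma(\hat x+\tau v)>f(\hat x)+\tau r(v). \tag{3.8}$$
For fixed $\tau$ and $\gamma$, this inequality defines an open set of $v$. As $Q$ is compact, the index $\gamma$ can always be taken from one finite set $\mathcal T\subset\Gamma$. We fix this set.

Let $\delta>0$. Consider quadruples $(\gamma,t,x,\zeta)$ with $\gamma\in\mathcal T$, $t\in[0,1]$, and $\zeta\in\partial f_\gamma(x)$. For such a quadruple and $v\in Q$ put
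$$p=\langle\zeta,v\rangle-r(v),\qquad d=f_\gamma(x)-f(\hat x)-t\,r(v).$$
We say that the quadruple *serves* $v$ if
$$(1+\|\zeta\|)\|x-\hat x-tv\|<\delta,\quad p>0,\quad|d|_\gamma<\delta,\quad|d|<\delta(1+p). \tag{3.9}$$
The points served by a fixed quadruple form a relatively open subset of $Q$. By (3.8) and Step 2 with $c=f(\hat x)$, these sets cover $Q$.

Choose a finite subcover, with quadruples $(\gamma_j,t_j,x_j,\zeta_j)$, and a continuous partition of unity $(\beta_j)$ subordinate to it. Define a continuous map $F:Q\to L^*$ by
$$F(v)=\sum_j\beta_j(v)\,(\zeta_j-\xi)|_L.$$
If $\beta_j(v)>0$, then the $j$th quadruple serves $v$, and $\langle\zeta_j-\xi,v\rangle=p_j-\eta>-\eta$. Hence $\langle F(v),v\rangle>-\eta$ on $Q$. Proposition 2 now gives a point $v\in Q$ such that
$$\langle F(v),w\rangle\ge\langle F(v),v\rangle>-\eta\quad\text{for all }w\in Q.$$
Minimizing over $w$ yields $\|F(v)\|_L<\eta/\rho=\varepsilon$. Taking $w=0$ yields $\langle F(v),v\rangle\le0$.

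By Carathéodory's theorem in $L^*$, the functional $F(v)$ is a convex combination, with positive weights $\alpha_i$, of $K\le\dim L+1$ of the functionals $(\zeta_j-\xi)|_L$ with $\beta_j(v)>0$. After renumbering, we have $K$ quadruples that all serve the same $v$ and satisfy (2.1). In addition,
$$\sum_i\alpha_ip_i=\langle F(v),v\rangle+\eta\le\eta.$$

The first inequality of (3.9) gives
$$\big|\langle\zeta_i,x_i-\hat x\rangle-t_i(p_i+r(v))\big|<\delta.$$
Using $p_i>0$, $t_i\in[0,1]$, and the last inequality of (3.9), we obtain
$$\sum_i\alpha_i|d_i|<\delta(1+\eta),\qquad\langle\zeta_i,x_i-\hat x\rangle>t_ir(v)-\delta, \tag{3.10}$$
$$\sum_i\alpha_i|\langle\zeta_i,x_i-\hat x\rangle|<\eta+|r(v)|+\delta. \tag{3.11}$$

**Step 4. Independence of $\delta$.** Carry out Step 3 with $\delta=1/n$, and denote the resulting direction and parameters by $v^n$ and $t_i^n$. The finite set $\mathcal T$ does not depend on $n$. Along a subsequence, therefore, $K$ and $\gamma_1,\dots,\gamma_K$ are constant, $v^n\to v\in Q$, and $t_i^n\to t_i\in[0,1]$. Put $r=r(v)$. By (3.7), $\|v\|+|r|<\varepsilon$.

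We have $t_i^nv^n\to t_iv$ and $t_i^nr(v^n)\to t_ir$. Given $\delta>0$, take the weights, points, and subgradients belonging to a sufficiently large $n$ in the subsequence. They satisfy (2.1). Relations (2.2) and (2.3) follow from (3.9), relations (2.4) and (2.5) from (3.10), and (2.6) from (3.11) and (3.7). This proves the first assertion.

**Step 5. Inclusion (2.7).** We combine the reduction to finite maxima from [14] with Step 1. Let $\xi\in\hat\partial f(\hat x)$. Fix $\varkappa>0$, $\varepsilon\in(0,1)$, and a finite-dimensional subspace $L$. Put $\ell(y)=f(\hat x)+\langle\xi,y-\hat x\rangle$.

For sufficiently small $\rho>0$ we have $\rho(\|\xi\|+2)<\varkappa$, and $f>\ell-\varepsilon\rho$ on the compact set $P=\hat x+(L\cap\rho B)$. By lower semicontinuity and compactness, $f_{\mathcal T}>\ell-\varepsilon\rho$ on $P$ for some finite $\mathcal T\subset\Gamma$. In particular, $f_{\mathcal T}(\hat x)>f(\hat x)-\varkappa$.

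Let $z$ minimize $f_{\mathcal T}-\ell+\varepsilon\|\cdot-\hat x\|$ on $P$, and let $\mu$ be the minimum value. Comparison with $\hat x$ gives $\mu\le0$. Consequently,
$$\|z-\hat x\|<\rho,\qquad-\varepsilon\rho<f_{\mathcal T}(z)-\ell(z)\le0,$$
and so $|f_{\mathcal T}(z)-f(\hat x)|<\varkappa$. The concave function
$$\psi(y)=\ell(y)+\mu-\varepsilon\|y-\hat x\|-\varepsilon\|y-z\|$$
equals $f_{\mathcal T}$ at $z$ and is strictly less than $f_{\mathcal T}$ elsewhere on $P$. Apply Step 1 to $g=f_{\mathcal T}$ and
$$D=\{(y,b)\mid y\in P,\ \min\nolimits_P\psi\le b\le\psi(y)\}.$$
Since $b_n\le\psi(y_n)$, inequality (3.2) with $b=\psi(y)$ gives
$$\langle\zeta_n-\xi,y-y_n\rangle\ge-2\varepsilon\|y-y_n\|-\theta_n\quad\text{for all }y\in P.$$
For large $n$, the set $P-y_n$ contains a fixed ball of $L$ centered at the origin. Hence $\limsup\|\zeta_n-\xi\|_L\le2\varepsilon$. As $y_n-\hat x\in L\cap\rho B$, relation (3.1) yields
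$$\limsup|\langle\zeta_n,x_n-\hat x\rangle|=\limsup|\langle\zeta_n,y_n-\hat x\rangle|\le\rho(\|\xi\|+2\varepsilon)<\varkappa.$$
Also $x_n\to z$ and $f_{\mathcal T}(x_n)\to f_{\mathcal T}(z)$. Thus $\zeta_n\in C_\varkappa$ and $\|\zeta_n-\xi\|_L<3\varepsilon$ for large $n$. Since $L$, $\varepsilon$, and $\varkappa$ were arbitrary, Theorem 1 is proved. $\square$

**Proof of Corollary 1.** (a) Put $\tilde f_\gamma=f_\gamma$ if $f_\gamma$ is continuous, and $\tilde f_\gamma=f_\gamma+f(\hat x)-f_\gamma(\hat x)$ otherwise. The new supremum $\tilde f$ satisfies $\tilde f\ge f$ and $\tilde f(\hat x)=f(\hat x)$. Hence $\xi\in\hat\partial\tilde f(\hat x)$.

Choose $L$ and $\varepsilon'\in(0,\varepsilon/2)$ such that $\{\zeta\mid\|\zeta\|_L<\varepsilon'\}\subset U$ and $2\varepsilon'(1+\|\xi\|)<\varepsilon^2$. Apply Theorem 1 to the new family, with $\varepsilon'$ in place of both $\varepsilon$ and $\delta$. We get $\xi\in\sum_i\alpha_i\zeta_i+U$ and
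$$\|x_i-\hat x\|<2\varepsilon',\qquad|\tilde f_{\gamma_i}(x_i)-f(\hat x)|_{\gamma_i}<2\varepsilon',\qquad\langle\zeta_i,x_i-\hat x\rangle>-2\varepsilon'.$$
These inequalities give (a), apart from its last sentence. For finite $\Gamma$, take $\varepsilon'$ so small that on $\hat x+2\varepsilon'B$ all the functions satisfy $f_\gamma>f_\gamma(\hat x)-\varepsilon$, and the continuous ones also satisfy $f_\gamma<f_\gamma(\hat x)+\varepsilon$. The last sentence follows.

(b) Let $\zeta\in C_\varkappa$, with the corresponding $\mathcal T$ and $x'$. Remove from $\mathcal T$ every index $\gamma$ for which $f_\gamma$ is continuous and $f_\gamma(x')<f_{\mathcal T}(x')$. A function attaining the maximum at $x'$ is lower semicontinuous, so this does not change $f_{\mathcal T}$ near $x'$. Apply (a) to the remaining finite family at $x'$. It shows that $\zeta$ belongs to the inner intersection in (b). Now (b) follows from (2.7).

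Finally, suppose that $\mathbb X$ is not Asplund, and take $N$ from Proposition 1. The functions $f_n=-N/n$, $n\in\mathbb N$, have supremum $f=0$, so $0\in\hat\partial f(\hat x)$. If $f_n$ had a Fréchet subgradient at some $x$, adding the defining inequalities for $h$ and $-h$ would contradict (1.1). Thus all the sets $\hat\partial f_n(x)$ are empty, and (a) and (b) fail. $\square$

**Proof of Corollary 2.** Apply Theorem 1 with an arbitrary $\varepsilon'\in(0,\varepsilon/3)$ in place of both $\varepsilon$ and $\delta$. The resulting combination lies in $A_\varepsilon$, which proves the inclusion. The set $A_\varepsilon$ is convex. For reflexive $\mathbb X$, Mazur's theorem shows that its weak\* and norm closures coincide.

In the convex case, the subgradient inequalities for $f_{\gamma_i}$, or for $f_{\mathcal T}$, show that every $\zeta\in A_\varepsilon\cup C_\varepsilon$ satisfies
$$f(y)\ge f(\hat x)+\langle\zeta,y-\hat x\rangle-2\varepsilon\quad\text{for all }y\in\mathbb X.$$
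This condition is weak\* closed in $\zeta$. Letting $\varepsilon\to0$, we see that both intersections in (2.8) lie in $\partial_cf(\hat x)$. The opposite inclusions have already been proved. $\square$

## 4. Conclusion

The estimates of [9, Theorem 1] hold for all lower semicontinuous families precisely in Asplund spaces. In these spaces the subgradients can moreover be taken arbitrarily close to one ray, with the additional bounds (2.4)–(2.6). The resulting estimate is nonconvex in general and exact for convex families, and Remark 3 shows that the ray cannot be reduced to a point. The common-ray statement approximates $\xi$ in the weak\* topology. In infinite dimensions we have proved norm approximation only for its convex consequence, Corollary 2, in reflexive spaces.

## References

1. Borwein J.M., Zhu Q.J. *Techniques of Variational Analysis.* New York, Springer, 2005.
2. Caro S., Hantoute A. Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821, 2026.
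3. Clarke F.H. *Optimization and Nonsmooth Analysis.* New York, Wiley, 1983.
4. Correa R., Hantoute A., López M.A. Valadier-like formulas for the supremum function I. *J. Convex Anal.*, 2018, vol. 25, no. 4, pp. 1253–1278.
5. Debreu G. Market equilibrium. *Proc. Natl. Acad. Sci. USA*, 1956, vol. 42, pp. 876–878.
6. Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.*, 1989, vol. 30, no. 2, pp. 51–56.
7. Hartman P., Stampacchia G. On some non-linear elliptic differential-functional equations. *Acta Math.*, 1966, vol. 115, pp. 271–310.
8. Khlopin D.V. On two-sided unidirectional mean value inequality in a Fréchet smooth space. *Ural Math. J.*, 2023, vol. 9, no. 2, pp. 132–140.
9. Khlopin D.V. On Fréchet subdifferential of supremum for arbitrary family of continuous functions. *The Bulletin of Irkutsk State University. Series Mathematics*, 2025, vol. 52, pp. 21–33.
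10. Lassonde M. Upper semismooth functions and the subdifferential determination property. arXiv:1703.03069, 2017.
11. Ledyaev Y.S., Treiman J.S. Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. *Russ. Math. Surv.*, 2012, vol. 67, no. 2, pp. 345–373.
12. Mordukhovich B.S. *Variational Analysis and Generalized Differentiation, I: Basic Theory.* Berlin, Springer, 2006.
13. Mordukhovich B.S., Nghia T.T.A. Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. *SIAM J. Optim.*, 2013, vol. 23, no. 1, pp. 406–431.
14. Pérez-Aros P. Subdifferential formulae for the supremum of an arbitrary family of functions. *SIAM J. Optim.*, 2019, vol. 29, no. 2, pp. 1714–1743.
15. Thibault L. Sequential convex subdifferential calculus and sequential Lagrange multipliers. *SIAM J. Control Optim.*, 1997, vol. 35, no. 4, pp. 1434–1444.
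16. Zagrodny D. Approximate mean value theorem for upper subderivatives. *Nonlinear Anal.*, 1988, vol. 12, no. 12, pp. 1413–1428.
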